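# Coherent Filters Forget Dominated Priors When Their Least Likely Model Forgets Its Past

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the long-run behaviour of the filter obtained from coherent lower previsions by the generalized Bayes rule. This filter is an envelope of many Bayesian filters. We show that one of them can guarantee its stability: the one that gives the observations the smallest likelihood. If the posterior process of that model has a trivial remote past, the lower and upper posterior expectations converge, as the starting time recedes, to limits shared by all the priors it dominates.

Two classes of models are then treated under stationary data. In the first, the classical mixing condition holds for the *lower* transition prevision only, and each likelihood is bounded away from zero. Priors with bounded density are then forgotten almost surely. The second is a detectable linear Gaussian system whose process noise is contaminated by any class containing the isotropic Cauchy laws, such as the unimodal or the symmetric laws. Under a logarithmic moment condition, priors whose density decays at a fixed polynomial rate are forgotten in probability, at every contamination level. Suppose moreover that the contamination is spherically symmetric, the true noise has finite variance, and there are fewer outputs than states. Then the posteriors stay tight around the true state at every level if and only if all unobservable modes are zero.

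A three-state example shows that ergodicity and nondegenerate observations, which suffice for a Bayesian filter, do not suffice here.

**Index Terms—** Coherent lower previsions, filter stability, ε-contamination, unimodality, Kalman filter.

## I. INTRODUCTION

This paper concerns state estimation over long horizons when the dynamics are described by a set of distributions. Benavoli, Zaffalon and Miranda [1] solved the finite-horizon problem within Walley's theory of coherent lower previsions [2]. We call their solution the *coherent filter*. It propagates each function of interest back to the initial time, so they suggest truncating the recursion, on the intuition that the remote past loses its influence. They leave open the conditions under which the filter converges, and the treatment of contaminations that are unimodal or symmetric. These questions decide whether the filter can be run indefinitely. Three bodies of earlier work bear on them.

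The first is the stability theory of a single Bayesian filter. Two-sided bounds on the transition density give exponential forgetting [3], [4], and these bounds can be weakened or localised [5]–[7]. Completing an argument of Kunita [8], van Handel [9] showed that ergodicity and nondegenerate observations suffice when the model is correct. Misspecified dynamics are studied in [10]. Such results carry over to an envelope of filters if they hold uniformly over all compatible models. In a contamination class, however, the compatible kernels may be singular, and the ones attaining the envelope depend on future observations.

The second is the ergodic theory of imprecise Markov chains [11], [12], which involves no observations. Its hidden Markov counterparts [13], [14] address computation over a finite horizon.

The third covers special structures. Set-valued and minimax Kalman filters [15], [16], and the biased-measurement model in [1, Sec. V], reduce to finite-dimensional recursions. Results on learning with sets of priors [17] place the imprecision in the prior alone.

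We know of no earlier stability theorem for the coherent filter outside these uniform or finite-dimensional cases. Our contributions are as follows.

First, we show that uniformity over the compatible models is unnecessary. Kunita's condition for the *least likely* model implies that the coherent filter converges and forgets dominated priors (Theorem 1). This holds on general state spaces, for each observation record, with no assumption on the other models.

Second, we show that the classical mixing condition need only hold for the lower transition prevision. With stationary data and likelihoods bounded away from zero, priors of bounded density are forgotten almost surely, with a logarithmic bound on their cumulative effect (Theorem 2).

Third, we treat contaminated linear Gaussian systems driven by stationary noise with a logarithmic moment. Detectability gives forgetting in probability at every contamination level, for every class containing the isotropic Cauchy laws and for a family of priors that includes all nondegenerate Gaussians (Theorem 3). For spherically symmetric contaminations, finite-variance noise and fewer outputs than states, we determine exactly which systems keep the filter informative at every level (Theorem 4). The condition is reconstructibility, which is stronger than detectability.

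Finally, Section VII shows that the least likely model cannot be replaced by the true one.

## II. STABILITY OF BAYESIAN FILTERING

Let the state space $\mathcal X$ be Polish. A *gamble* is a bounded Borel function on $\mathcal X$. For a measure $p$ and a kernel $K$ we write $p(g)=\int g\,dp$, $Kg(x)=\int K(x,dx')g(x')$ and $(pK)(g)=p(Kg)$.

A transition kernel $P$ and likelihoods $\ell_k(x)=p(y_k|x)$ give the Bayesian filter
$$\pi_k(dx)\propto \ell_k(x)\,(\pi_{k-1}P)(dx).\tag{1}$$
Given the record $(y_k)_{k\le t}$, the states $(X_k)_{k\le t}$ form an inhomogeneous Markov chain. Put $\mathcal F_k=\sigma(X_j:j\le k)$. A chain has *trivial remote past* if every event in $\bigcap_k\mathcal F_k$ has probability 0 or 1. For the conditional chain, this is Kunita's condition. We shall use the following result.

**Fact 1** ([9, Theorem 4.2], in the equivalent form given by [18]). *Consider a stationary hidden Markov model on Polish spaces, with invariant state law $\lambda$. Suppose that $\|P^j(x,\cdot)-\lambda\|_{TV}\to0$ for $\lambda$-almost every $x$, and that the observations have a strictly positive density. Then, for almost every record $(y_k)_{k\le t}$, the conditional law of $(X_k)_{k\le t}$ has trivial remote past.*

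## III. COHERENT LOWER PREVISIONS

The transition model is now an upper prevision and its conjugate lower prevision,
$$\overline Tg(x)=\sup_i P_ig(x),\qquad \underline Tg=-\overline T(-g),$$
where $P_1,P_2,\dots$ are Markov kernels. The family is countable only to ensure measurability. Adding convex combinations does not change $\overline T$.

The measurement $y_k$ enters through lower and upper likelihoods $0<\ell_k\le\bar\ell_k$, which are bounded in $x$ and jointly measurable in $(x,y_k)$. They are probabilities for discrete measurements and densities for continuous ones. Under the epistemic irrelevance assumptions of [1], one step of the backward recursion [1, Theorem 2], written for upper previsions, is
$$U_kg=\overline T(\bar\ell_k\,g^+-\ell_k\,g^-).\tag{2}$$
The operator $U_k$ is monotone, subadditive and positively homogeneous.

By conjugacy and rescaling it suffices to study upper previsions of gambles $f$ with values in $[0,1]$. For $k\le t$ and $\mu\in\mathbb R$, let
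$$g^\mu_{k,t}=U_{k+1}\cdots U_t(f-\mu),\qquad L_{k,t}=-U_{k+1}\cdots U_t(-1).$$
We drop the index $t$ when it is fixed. The function $L_k$ is the *lower likelihood* of $y_{k+1},\dots,y_t$ given $X_k$. It satisfies $L_t=1$ and $L_{k-1}=\underline T(\ell_kL_k)$, and we assume it is everywhere positive. The properties of $U_k$ give, for $\mu<\mu'$,
$$g_k^{\mu'}\le g_k^\mu-(\mu'-\mu)L_k,\qquad g_k^\mu\ge-\mu L_k,\qquad g_k^1\le0.\tag{3}$$
Also, $g_k^\mu$ is Lipschitz in $\mu$, uniformly in $x$.

**Definition 1.** For a prior $p$ on $X_k$, the *upper posterior prevision* $\overline E^{\,p}_{k,t}[f]$ is the unique $\mu$ with $p(g_k^\mu)=0$.

This is the generalized Bayes rule. For a set of priors with $\inf_p p(L_k)>0$, the rule returns the supremum of these values. Our estimates are uniform in $p$, so they also cover sets of priors.

A *selection* is a sequence of kernels $K_j(x,dx')=P_{i_j(x)}(x,dx')\,\ell_j'(x')$, with $i_j$ measurable and $\ell_j\le\ell'_j\le\bar\ell_j$. We always have $K_jg\le U_jg$. For a given $g$, the gap can be made uniformly small by choosing at each $x$ the first index that nearly attains the supremum. Hence
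$$\overline E^{\,p}_{k,t}[f]=\sup_{\text{selections}}\frac{pK_{k+1}\cdots K_tf}{pK_{k+1}\cdots K_t1}.\tag{4}$$
We use (4) as the definition when $f\ge0$ is unbounded.

## IV. GENERALISATION OF BAYESIAN FILTER STABILITY

Fix $t$ and a record $(y_k)_{k\le t}$. The transition model may depend on $k$ in Definition 2 and Theorem 1.

**Definition 2.** A *least likely model* is a Markov chain $(X_k)_{k\le t}$ whose transition kernels $S_k$, from $X_{k-1}$ to $X_k$, satisfy
$$U_k(L_kh)\ge L_{k-1}\,S_kh\quad\text{for every gamble }h.\tag{5}$$
Let $\nu_k$ be the law of $X_k$. A prior $p$ at time $k$ is *$D$-dominated* if $L_k\,p/p(L_k)\le D\nu_k$ as measures.

To see the reason for the name, suppose a selection attains the lower likelihood, so that $K_kL_k=L_{k-1}$. Its posterior transition kernels are $S_kh=K_k(L_kh)/L_{k-1}$, and they satisfy (5). If $\mathcal X$ is finite, a least likely model always exists. The minimum is attained in the closed set of rows, and consistent marginals exist by compactness.

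Write $G_k^\mu=g_k^\mu/L_k$. This function is bounded below but need not be bounded above.

**Theorem 1.** *Suppose a least likely model has trivial remote past. Let*
$$\mu^*=\inf\{\mu:\ \nu_k(G_k^\mu)\le0\text{ for all }k\le t\}.$$
*Then $\mu^*\in[0,1]$, and for every $\eta>0$,*
$$\delta_k(\eta):=\nu_k\big[(G_k^{\mu^*+\eta}+\eta)^+\big]+\nu_k\big[(\eta-G_k^{\mu^*-\eta})^+\big]\longrightarrow0\quad(k\to-\infty).\tag{6}$$
*Every $D$-dominated prior $p$ at time $k$ satisfies*
$$\frac{p(g_k^{\mu^*+\eta})}{p(L_k)}\le-\eta+D\delta_k(\eta),\qquad\frac{p(g_k^{\mu^*-\eta})}{p(L_k)}\ge\eta-D\delta_k(\eta).\tag{7}$$
*In particular, for each $D$, $\overline E^{\,p}_{k,t}[f]\to\mu^*$ as $k\to-\infty$, uniformly over $D$-dominated priors.*

*Proof:* Fix $\mu$ and omit it from the notation. Apply (5) to $\min(G_k,N)$ and let $N\to\infty$. This gives $S_kG_k\le G_{k-1}$, so
$$h_{k-1}:=G_{k-1}-S_kG_k\ge0.$$
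Let $\mathsf E$ denote expectation for the least likely model, and put
$$H_k=f(X_t)-\mu+\sum_{j=k}^{t-1}h_j(X_j).$$
By the Markov property and telescoping,
$$G_k(X_k)=\mathsf E[H_k|\mathcal F_k].\tag{8}$$
As $k\to-\infty$, $H_k$ increases to a limit $H\ge-\mu$. Therefore $\nu_k(G_k)$ increases to $\Phi(\mu):=\mathsf EH\in[-\mu,\infty]$.

By (3), $\Phi(\mu)>0$ for $\mu<0$, $\Phi(1)\le0$, and $\Phi(\mu')\le\Phi(\mu)-(\mu'-\mu)$ for $\mu<\mu'$. Since $\mu^*=\inf\{\mu:\Phi(\mu)\le0\}$, it follows that $\mu^*\in[0,1]$ and
$$\Phi(\mu^*+\eta)\le-\eta,\qquad\Phi(\mu^*-\eta)\ge\eta.\tag{9}$$

Suppose $\Phi(\mu)<\infty$. Then (8) gives
$$\mathsf E|G_k(X_k)-\Phi(\mu)|\le\mathsf E(H-H_k)+\mathsf E\big|\mathsf E[H|\mathcal F_k]-\mathsf EH\big|.$$
The first term tends to zero by monotone convergence. The second does so by the reverse martingale theorem, because the remote past is trivial. With (9), this settles the first term of (6), and also the second when $\Phi(\mu^*-\eta)<\infty$.

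If $\Phi(\mu^*-\eta)=\infty$, take $\mu=\mu^*-\eta$ and choose $j,N$ so that $H'=\min(H_j,N)$ has mean at least $\eta$. For $k\le j$ we have $G_k(X_k)\ge\mathsf E[H'|\mathcal F_k]$, and the right side converges in $L^1$ to $\mathsf EH'\ge\eta$. This proves (6).

Finally, $p(g_k)/p(L_k)$ is the mean of $G_k$ under a probability measure bounded by $D\nu_k$, which gives (7). Once $D\delta_k(\eta)<\eta$, the root in Definition 1 lies within $\eta$ of $\mu^*$. ■

**Remark 1.** Equation (8) is a Doob–Riesz decomposition, and any compatible model would give one. The least likely model is needed for (9). If we divided $g_k$ by a larger likelihood, the limit $\Phi$ could vanish on a whole interval and would no longer locate the root.

Suppose now that the data are stationary and that the least likely model is chosen by the same measurable rule at every $t$. Write $\mu^*_t$ and $\delta_{k,t}$ for the quantities above. Then $(\mu_t^*)$ is stationary, and $\delta_{0,t}(\eta)$ has the same law as $\delta_{-t,0}(\eta)$. If the remote past is almost surely trivial, we obtain
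$$\delta_{0,t}(\eta)\to0\quad\text{in probability as }t\to\infty.\tag{10}$$

Often the least likely model is the nominal one. Suppose that a nominal kernel $P$, nominal likelihoods $\ell_k^\circ$ and a constant $\epsilon>0$ satisfy
$$\underline T(\ell_kg)=\epsilon P(\ell^\circ_kg)\quad\text{for all gambles }g\ge0.\tag{11}$$
This holds for a contaminated transition model whose contamination can send its mass to where the likelihood is arbitrarily small. It also holds for precise dynamics with lower likelihood $\epsilon\ell_k^\circ$.

For any gamble $g$, with $c=\sup|g|$, subadditivity and (11) give
$$U_kg\ge U_k(g-c)-U_k(-c)=\epsilon P(\ell_k^\circ g).$$
Moreover $L_{k-1}=\epsilon P(\ell_k^\circ L_k)$. Thus the nominal posterior chain satisfies (5).

**Corollary 1.** *Suppose (11) holds and the data are generated by a nominal model satisfying the hypotheses of Fact 1. Let $\pi_0$ be the law of $X_0$ given $(y_k)_{k\le0}$. Then $\overline E^{\,p}_{0,t}[f]-\mu_t^*\to0$ in probability, uniformly over priors with $D^{-1}\pi_0\le p\le D\pi_0$.*

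*Proof:* The nominal posterior chain has trivial remote past by Fact 1, and $\nu_0\propto L_{0,t}\pi_0$. The stated priors are therefore $D^2$-dominated for every $t$. Apply (7) and (10). ■

## V. LOWER MIXING MODELS

The classical mixing condition [3], [4] bounds a transition kernel above and below by multiples of one probability measure $\lambda$. We impose it on the lower prevision alone:
$$a\lambda(g)\le\underline Tg(x)\le b\lambda(g)\quad\text{for all }x\text{ and all gambles }g\ge0,\tag{12}$$
where $0<a\le b<\infty$.

For example, let the rows be $\epsilon P(x,\cdot)+(1-\epsilon)W$, with $P$ mixing and $W$ ranging over any class, possibly depending on $x$, that contains $P(x,\cdot)$. Then (12) holds for every $\epsilon>0$, even if the contaminations are singular. This includes truncated Gaussian dynamics on a bounded state space.

Put $\theta=a/b$ and $\kappa_k=\lambda(\ell_k)/\inf_x\ell_k(x)$.

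**Theorem 2.** *Assume (12) and $\kappa_k<\infty$ for all $k$, and fix $D\ge1$. There are intervals $[\alpha_{k,t},\beta_{k,t}]\subseteq[0,1]$, of length $\Delta_{k,t}$, that contain $\overline E^{\,p}_{k,t}[f]$ for all priors $p\le D\lambda$ and have the following properties.*

*(a) For every record and every $\eta>0$,*
$$\sum_{k\le t}\kappa_k^{-1}\Delta_{k,t}\,I_{\{\Delta_{k,t}\ge\eta\}}\le\frac{3D}{\theta^2}\log\Big(2+\frac1\eta\Big).\tag{13}$$

*(b) If $(y_k)_{k\in\mathbb Z}$ is any stationary process, then $\Delta_{0,t}\to0$ almost surely, and*
$$\mathbb E\Big[\kappa_0^{-1}\sum_{t=1}^N\Delta_{0,t}\Big]\le1+\frac{3D}{\theta^2}\log(N+2).\tag{14}$$
*There is also a stationary sequence $\mu_t^*$ such that both endpoints differ from $\mu_t^*$ by amounts that tend to zero in mean as $t-k\to\infty$.*

*Proof:* Fix $t$. Define functions of $\mu$ by
$$M_k=\frac{\lambda(\ell_kg_k)}{\lambda(\ell_kL_k)},\qquad J_t=-\mu,\qquad J_{k-1}=\theta M_k+(1-\theta)J_k.$$
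We claim that $g_k\ge J_kL_k$. This holds for $k=t$. If it holds for $k$, then $M_k\ge J_k$, and by (12),
$$\begin{aligned}g_{k-1}\ge\overline T(\ell_kg_k)&\ge\underline T\big(\ell_k(g_k-J_kL_k)\big)+\overline T(J_k\ell_kL_k)\\&\ge a(M_k-J_k)\lambda(\ell_kL_k)+J_kL_{k-1}\ \ge\ J_{k-1}L_{k-1}.\end{aligned}$$
The claim follows, and so does $J_{k-1}\ge J_k$.

By (3), $J_k$ is continuous and decreases in $\mu$ at rate at least one. Also $J_k(0)\ge0\ge J_k(1)$. Let $\alpha_k$ be its root, which increases as $k$ decreases. Since $g_k^{\alpha_k}\ge0$, every prior gives an upper posterior prevision of at least $\alpha_k$.

Let $\beta_k$ be the supremum of the upper posterior previsions over $p\le D\lambda$. It is measurable in the data, because $\sup_{p\le D\lambda}p(g)=\inf_{c\in\mathbb Q}\{c+D\lambda[(g-c)^+]\}$.

Put $u_k=-J_k$ and $\Lambda_k=D\kappa_k/\theta^2\ge1$. Take $\mu\in[\alpha_k,\beta_k)$ and a prior $p\le D\lambda$ whose root $\beta$ exceeds $\mu$. By (3),
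$$(\beta-\mu+u_k)\,p(L_k)\le p(g_k-J_kL_k)\le D\kappa_k(M_k-J_k)\sup L_k.$$
Now (12) gives $\sup L_k\le p(L_k)/\theta$, and $M_k-J_k=(u_k-u_{k-1})/\theta$. Let $\beta$ approach $\beta_k$ and use $u_k\ge\mu-\alpha_k\ge0$. We obtain
$$u_k-u_{k-1}\ge\Lambda_k^{-1}\max(\Delta_k,u_k)\quad\text{for }\mu\in[\alpha_k,\beta_k).\tag{15}$$

Consider $\psi(u)=\log(\max(u,-\eta)+2\eta)$. For fixed $\mu\in[0,1]$, the sequence $\psi(u_k)$ decreases as $k$ decreases. Its total decrease is at most $\log(2+1/\eta)$.

If $\Delta_k\ge\eta$ and $\mu\in[\alpha_k,\beta_k)$, then (15) gives $u_{k-1}\le u_k-(u_k+2\eta)/(3\Lambda_k)$. The right side exceeds $-\eta$, so $\psi$ drops by at least $1/(3\Lambda_k)$ at this step. Therefore
$$\sum_{k\le t}\Lambda_k^{-1}I_{\{\Delta_k\ge\eta\}}\,I_{[\alpha_k,\beta_k)}(\mu)\le3\log(2+1/\eta).$$
Integrating over $\mu\in[0,1]$ proves (a).

For (b) we exchange the roles of the two time indices, which is the mass transport principle on $\mathbb Z$ [19]. By stationarity, $(\kappa_0,\Delta_{0,t})$ and $(\kappa_{-t},\Delta_{-t,0})$ have the same law. Hence
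$$\mathbb E\sum_{t\ge0}\kappa_0^{-1}\Delta_{0,t}I_{\{\Delta_{0,t}\ge\eta\}}\le\frac{3D}{\theta^2}\log\Big(2+\frac1\eta\Big).$$
So, almost surely, $\Delta_{0,t}\ge\eta$ for only finitely many $t$. Taking $\eta=1/N$ and using $\kappa_0\ge1$ gives (14).

Finally, put $\mu_t^*=\lim_{k\to-\infty}\alpha_{k,t}$. Both endpoints are within $\Delta_{k,t}+\mu_t^*-\alpha_{k,t}$ of $\mu^*_t$. The mean of this quantity depends only on $t-k$, and it tends to zero by bounded convergence. ■

If the measurement takes finitely many values, $\kappa_0$ is bounded. The expected total effect of the prior over $N$ steps is then $O(\log N)$. The last assertion of the theorem justifies truncation: restarting from $\lambda$ a fixed number of steps in the past has a mean error that vanishes as the window grows, uniformly in time.

**Remark 2.** Domination cannot be dropped. Let state 1 be absorbing, and let state 2 persist with any probability in $[0,1/2]$. Then (12) holds with $\lambda$ the point mass at 1. Take a constant record with $\ell(2)=4\ell(1)$. The upper posterior probability of state 2 is always 0 when starting from state 1, and always at least $2/3$ when starting from state 2. Thus a restart from the vacuous prior, although conservative, need not become exact.

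## VI. UNIMODAL AND SYMMETRIC CONTAMINATIONS

Consider the linear system
$$x_k=Ax_{k-1}+w_k,\qquad y_k=Cx_k+v_k,$$
with $x_k\in\mathbb R^n$, $C$ of full row rank $m\ge1$, and $(A,C)$ detectable. The state is not confined to a bounded set. The filter assumes
$$v_k\sim\mathcal N(0,R),\qquad w_k\sim\epsilon\,\mathcal N(0,Q)+(1-\epsilon)W,\quad W\in\mathcal Q,$$
where $Q,R>0$ and $0<\epsilon<1$. As in [1], $\epsilon$ is the weight of the nominal law, and $W$ may depend on the state and on time.

We require only that $\mathcal Q$ contain the isotropic Cauchy laws $W_j$, with density proportional to $j(j^2+|w|^2)^{-(n+1)/2}$, for $j=1,2,\dots$. This covers the class of all laws, the symmetric laws, the unimodal laws, the spherically symmetric unimodal laws and the Gaussian scale mixtures. Unimodal contaminations were studied for static problems in [20].

An uncountable class is replaced by a weakly dense countable subset containing the $W_j$. This leaves $U_k$ unchanged on bounded lower semicontinuous functions, and $U_k$ preserves that set of functions. So it changes no posterior prevision of a continuous gamble.

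The data come from a trajectory $x_k^*$ of the same system, with arbitrary $x_0^*$ and a stationary ergodic noise sequence $(w_k^*,v_k^*)_{k\in\mathbb Z}$. This sequence need not be compatible with the model. Put
$$s_k=1+|w_k^*|+|v_k^*|.$$
In the coordinates $\xi_k=x_k-x_k^*$, and up to an irrelevant constant in the likelihood, the model is
$$\xi_k=A\xi_{k-1}-w_k^*+w_k,\qquad\ell_k(\xi)=\exp\big(-\tfrac12(v_k^*-C\xi)^TR^{-1}(v_k^*-C\xi)\big)\le1.$$
The operators $U_k$ now form a stationary sequence indexed by $\mathbb Z$. We write $K_k^\circ$ for the selection that always uses $W_1$.

Let $\mathcal P_B$ be the set of probability densities $q$ with $q(x)\le B(1+|x|)^{-2n-1}$. Every nondegenerate Gaussian belongs to some $\mathcal P_B$. We place the prior on the first observed state $x_0$, and write $\overline E^{\,q}_t$ for the upper posterior prevision given $y_0,\dots,y_t$.

### A. Stability

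Assume $\mathbb E\log s_0<\infty$, so that $s_k=e^{o(|k|)}$ almost surely. The steady-state Kalman filter has covariance $\Sigma>0$, and its mean obeys a stable linear recursion driven by the noise [21]. It therefore has a stationary version $\pi_k=\mathcal N(e_k,\Sigma)$ in the $\xi$ coordinates, with $|e_k|\le e^{o(|k|)}$.

**Theorem 3.** *Assume $\mathbb E\log s_0<\infty$. Let $f$ be a gamble on $\mathbb R^n$, and let $(d_t)$ be a sequence in $\mathbb R^n$ jointly stationary with the noise. There is a stationary sequence $\mu_t^*$ such that, for every $B$,*
$$\sup_{q\in\mathcal P_B}\big|\overline E^{\,q}_t[f(\xi_t+d_t)]-\mu_t^*\big|\to0\quad\text{in probability.}$$
*Moreover, the upper posterior prevision obtained by restarting from $\pi_{t-N}$ increases almost surely to $\mu_t^*$ as $N\to\infty$.*

The choices $d_t=0$ and $d_t=-e_t$ give functions of the deviation from the true state and from the Kalman estimate. If the true state is stationary, $d_t=x_t^*$ gives $f(x_t)$.

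*Proof:* Take $0\le f\le1$.

*Step 1: the least likely model.* For every $a\in\mathbb R^n$ we have $\int\ell_k(a+w)W_j(dw)\to0$ as $j\to\infty$. So (11) holds, and the steady-state Kalman smoother is a least likely model, with $\nu_k\propto L_k\pi_k$. In reverse time it satisfies [21]
$$\xi_{k-1}=e_{k-1}+\Theta(\xi_k-Ae_{k-1}+w_k^*)+\zeta_k.\tag{16}$$
Here $\Sigma_-=A\Sigma A^T+Q$ and $\Theta=\Sigma A^T\Sigma_-^{-1}$. The $\zeta_k$ are independent $\mathcal N(0,\Sigma_b)$ variables, with $\Sigma_b=(\Sigma^{-1}+A^TQ^{-1}A)^{-1}$.

Since $\Sigma=\Theta\Sigma_-\Theta^T+\Sigma_b\ge\Theta\Sigma\Theta^T+\Sigma_b$, the matrix $\Theta$ is stable. After centring, (16) is a stable Gaussian autoregression with nondegenerate noise. It converges in total variation from every starting point, so its tail $\sigma$-field is trivial [22, Ch. 6]. Thus Theorem 1 and (10) apply.

The prior $\pi_k$ is 1-dominated, and $\nu_k(G_k^\mu)$ increases as $k$ decreases. This proves the last assertion of the theorem.

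*Step 2: bounds on the lower likelihood.* Let $\hat L_t=L_{0,t}/\pi_0(L_{0,t})=d\nu_0/d\pi_0$, for $t\ge n$. By (16), $\nu_0$ has covariance between $\Sigma_b$ and $\Sigma$. Its mean is
$$e_0+\sum_{j=1}^t\Theta^j(e_j-Ae_{j-1}+w_j^*),$$
which is almost surely bounded in $t$. Hence
$$\log\hat L_t(\xi)=-\xi^T\Omega_t\xi+b_t^T\xi+c_t,$$
with coefficients bounded in $t$. In particular, $\hat L_t$ is bounded away from zero on each ball, uniformly in $t$.

The matrix $2\Omega_t$ is the information that $y_1,\dots,y_t$ carry about $\xi_0$ in the nominal model. It increases with $t$, and its kernel $\bigcap_{j=1}^t\ker CA^j$ is constant for $t\ge n$. Since each $\hat L_t$ is a bounded function, $b_t$ is orthogonal to this kernel. It follows that $\sup_{t\ge n}\sup_\xi\hat L_t(\xi)<\infty$ almost surely.

*Step 3: the tails of the prior.* In this step $c$ denotes almost surely finite constants that do not depend on $t$, $q$ or $r$. Let $p$ be the measure $q\ell_0$ in the $\xi$ coordinates, and let $\rho=\pi_{-1}K_0^\circ$. The density of $\rho$ is at least $c^{-1}\ell_0(\xi)(1+|\xi|)^{-n-1}$.

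Split $p=p'+p''$ into its parts inside and outside the ball of radius $r$. For large $r$, Step 2 and the definition of $\mathcal P_B$ give
$$p''\le(c/r)\rho,\qquad\rho(L_0)\le c\,p'(L_0).\tag{17}$$
They also show that the normalisation of $p'$ is $D_r$-dominated, with $D_r$ independent of $t$ and $q$.

Let $0<\eta\le1$ and $\mu=\mu_t^*+\eta$. By the definition of $\mu_t^*$,
$$\rho(g_0^\mu)\le\pi_{-1}(g_{-1}^\mu)\le0.$$
So, by (3), $\rho[(g_0^\mu)^+]\le\rho[(g_0^\mu)^-]\le2\rho(L_0)$. Apply (7) to $p'$ and (17) to $p''$:
$$\frac{p(g_0^{\mu_t^*+\eta})}{p'(L_0)}\le-\eta+D_r\delta_{0,t}(\eta)+\frac cr.$$
Since $g_0^{\mu_t^*-\eta}\ge-L_0$, we obtain in the same way
$$\frac{p(g_0^{\mu_t^*-\eta})}{p'(L_0)}\ge\eta-D_r\delta_{0,t}(\eta)-\frac cr.$$
Choose $r$ with $c/r<\eta/2$. By (10), with probability tending to one, the root lies within $\eta$ of $\mu_t^*$ for every $q\in\mathcal P_B$. ■

### B. When the limit is informative

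A stable filter may still converge to a useless answer. Suppose $m<n$. If $\mathcal Q$ contains the laws with mass $1/2$ at $\pm z$ for all $z\in\ker C$, then every upper posterior moment of $|\xi_t|$ is infinite for $t\ge1$. Symmetry under $w\mapsto-w$ therefore gives no control of the moments, whereas spherical symmetry does.

Recall that $(A,C)$ is *reconstructible* if $A$ is nilpotent on the unobservable subspace. Every observable pair is reconstructible. Put $V(\xi)=1+|\xi|^m$.

**Lemma 1.** *Suppose $m<n$, $(A,C)$ is reconstructible, and every law in $\mathcal Q$ is spherically symmetric. There is a constant $c$ such that every selection satisfies $K_kV\le cs_k^mV$ and, for all $\tau\ge1$,*
$$K_{k+1}\cdots K_{k+n}V\le\exp\Big(c\sum_{j=k+1}^{k+n}s_j^2\Big)\big(\tau^{-1/2}V+\tau^m\big).\tag{18}$$

*Proof:* Constants may change from line to line. Fix $\xi$ and put $a=A\xi-w_k^*$. Let $\Pi$ be the orthogonal projection onto the row space of $C$, and let $z$ be the vector in that space with $Cz=v_k^*-Ca$. Then $\ell_k(a+w)\le\exp(-|z-\Pi w|^2/c)$.

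Let $\sigma_r$ be the uniform law on the sphere of radius $r$. We have
$$\int\ell_k(a+w)\,\sigma_r(dw)\le\begin{cases}cr^{-1/2}&\text{for all }r>0,\\cr^{-m}&\text{for }r\ge4|z|.\end{cases}\tag{19}$$
For the first bound, one coordinate of $w/r$ has density at most $c(1-u^2)^{-1/2}$, since $n\ge2$. That coordinate of $w$ therefore lies in any unit interval with probability at most $cr^{-1/2}$, and we sum over unit intervals. For the second, $\Pi w/r$ has a bounded density on the ball of radius $1/2$, since $m<n$. Outside that ball, $|z-\Pi w|\ge r/4$.

Let $r_0=1+|a|+4|z|$, so that $r_0\le cs_k(1+|\xi|)$. On the sphere of radius $r$, we have $V(a+w)\le cr^m$ if $r\ge r_0$, and $V(a+w)\le cs_k^mV(\xi)$ otherwise. Every $W\in\mathcal Q$ is a mixture of the $\sigma_r$ with $r\ge0$. So (19) gives
$$\int(\ell_kV)(a+w)\,W(dw)\le cs_k^mV(\xi),\qquad\int_{|w|>\tau}(\ell_kV)(a+w)\,W(dw)\le cs_k^m\big(\tau^{-1/2}V(\xi)+1\big).\tag{20}$$
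Both bounds also hold for $\mathcal N(0,Q)$, because $\ell_k\le1$ and $V(a+w)\le cV(a)V(w)$. This proves the one-step estimate.

For (18), take $k=0$ and let $\Gamma$ denote factors of the form $\exp(c\sum_{j=1}^ns_j^2)$. The left side at $\xi$ is the mean of $V(\xi_n)\prod_{j=1}^n\ell_j(\xi_j)$ along the selected chain started at $\xi$.

Suppose $j$ is the first index with $|w_j|>\tau$. Then $V(\xi_{j-1})\le\Gamma(V(\xi)+\tau^m)$. Use the second bound in (20) at step $j$ and the first at later steps. These paths contribute at most $\Gamma(\tau^{-1/2}V(\xi)+\tau^m)$.

Suppose instead that all $|w_j|\le\tau$. By reconstructibility, $A^{n-1}$ vanishes on the unobservable subspace, so $|A^{n-1}u|\le c\sum_{j=1}^n|CA^{j-1}u|$ for all $u$. Taking $u=\xi_1$ gives
$$|\xi_n|\le c\sum_{j=1}^n\big(|v_j^*-C\xi_j|+s_j+\tau\big).$$
The likelihoods decay as Gaussians in $|v_j^*-C\xi_j|$. Hence $V(\xi_n)\prod_j\ell_j(\xi_j)\le\Gamma\tau^m$ on these paths. Adding the contributions proves (18). ■

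**Theorem 4.** *Suppose $m<n$, every law in $\mathcal Q$ is spherically symmetric, and $\mathbb Es_0^2<\infty$.*

*(a) If $(A,C)$ is reconstructible, then for every $\epsilon\in(0,1)$ there is a finite stationary sequence $Z_t$ such that, almost surely,*
$$\sup_{q\in\mathcal P_B}\overline E^{\,q}_t\big[|x_t-x_t^*|^m\big]\le Z_t+o(1).$$
*The order is exact: $\overline E^{\,q}_t[|x_t-x_t^*|^{m'}]=\infty$ for all $m'>m$ and $t\ge1$. Moreover, $\overline E^{\,q}_t[f(x_t)]-\overline E^{\,q'}_t[f(x_t)]\to0$ in probability, uniformly over $q,q'\in\mathcal P_B$ and over 1-Lipschitz $f$ with $|f|\le1$.*

*(b) If $(A,C)$ is not reconstructible, there is $\epsilon_0>0$ such that, for all $\epsilon<\epsilon_0$, all $r$ and all $q\in\mathcal P_B$, the lower posterior probability of $\{|x_t-x_t^*|\le r\}$ tends to zero in probability.*

*Proof of (a):* We compare a drift bound with a lower bound on the likelihood, as is done for a single filter in [6], [7]. Fix a selection and put $\rho_k=pK_1\cdots K_k$, where $p$ is the normalisation of $q\ell_0$. Note that $p(V)$ is bounded uniformly over $\mathcal P_B$.

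Let $F=\{V\le\tau^{m+1/2}\}$, so that $\tau^m\le\tau^{-1/2}V+\tau^mI_F$. Put $N=\lfloor t/n\rfloor$ and $\Gamma_i=\exp(c\sum_{j=t-in+1}^ts_j^2)$. Iterating (18), with $c$ enlarged to absorb a factor of 2 per block, gives
$$\rho_t(V)\le\tau^{m+1/2}\sum_{i=1}^N\tau^{-i/2}\Gamma_i\,\rho_{t-in}(F)+\tau^{-N/2}\Gamma_N\,\rho_{t-Nn}(V).\tag{21}$$
Since $t-Nn<n$, the one-step estimate bounds $\rho_{t-Nn}(V)$ independently of $t$, $q$ and the selection.

For the denominator, keep only the Gaussian part of each kernel and the paths that stay in the unit ball after time $k$. For every bounded set $F'$ and $k<t$, this gives
$$\rho_t(1)\ge c_{F'}^{-1}\exp\Big(-c\sum_{j=k+1}^ts_j^2\Big)\rho_k(F').\tag{22}$$
The constant $c$ in the exponent depends on $\epsilon$ but not on $F'$, because $F'$ affects only the first step.

Apply (22) with $F'=F$ to each term of the sum in (21). For the last term, take $k=0$ and a ball of $p$-probability at least $1/2$. We obtain
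$$\frac{\rho_t(V)}{\rho_t(1)}\le c_\tau\sum_{i\ge1}\tau^{-i/2}\exp\Big(c\sum_{j=t-in+1}^ts_j^2\Big)+c'\tau^{-N/2}\exp\Big(c\sum_{j=1}^ts_j^2\Big).$$
Here $c'$ is almost surely finite, and $c$ does not depend on $\tau$. Choose $\log\tau>2cn\,\mathbb Es_0^2$. By the ergodic theorem, the first term is a finite stationary variable $Z_t$ and the second tends to zero. Neither depends on the selection or on $q$, so (4) gives the moment bound.

For $m'>m$, use $W_j$ at time $t$. The set $\{|C\xi|\le1,\ j\le|\xi|\le2j\}$ has volume of order $j^{n-m}$, and $\ell_t$ is bounded below on it. From a fixed ball, the transition density onto this set is at least of order $j^{-n}$. Since $\rho_t(1)\le\rho_{t-1}(1)$, the posterior moment is at least of order $j^{m'-m}$, which is unbounded in $j$.

For the last assertion, the moment bound shows that, with probability arbitrarily close to one, all posteriors of $\xi_t$ at a given large time put nearly all their mass in a fixed ball. On that ball, the bounded Lipschitz functions have a finite uniform net. Apply Theorem 3 to the members of the net. The Lipschitz class is translation invariant, so the conclusion passes from $\xi_t$ to $x_t$.

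*Proof of (b):* Let $f(\xi)=\min(1,(|\xi|-r)^+)$. By Theorem 3 and stationarity, it suffices to show that $\mu_0^*=1$ almost surely. Take terminal time $0$, fix $\mu\in(0,1)$, and assume $\epsilon\le1/2$.

There is a nonzero $A$-invariant subspace of $\ker C$ on which $A$ is invertible. Let $b\ge1$ bound the norm of the inverse. For $z_0$ in this subspace, put $z_j=A^{-j}z_0$, and let $F_j$ be the unit ball centred at $z_j$. Since $Az_{j+1}=z_j$ and $Cz_j=0$, the kernels $K^\circ$ commute with translation along this orbit. In particular,
$$K^\circ_{-j}(\xi,F_j)\ge\gamma_j:=\exp(-cs_{-j}^2)\quad\text{for }\xi\in F_{j+1},$$
with $c$ independent of $z_0$ and $\epsilon$. Put
$$\chi=c\,\mathbb Es_0^2,\qquad\epsilon_0=\min(1/2,\ b^{-n-1}e^{-\chi}),\qquad\omega_j=\gamma_0\cdots\gamma_{j-1}=e^{-\chi j+o(j)}.$$

Let $\epsilon<\epsilon_0$ and $\iota_j=\inf_{F_j}g_{-j}^\mu$. By (3) and (11), $g_{-j}^\mu\ge-L_{-j}\ge-\epsilon^j$. Since $K^\circ_{-j}1\le1$, for every $\xi$ we have
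$$g^\mu_{-j-1}(\xi)\ge K^\circ_{-j}(\xi,F_j)\,(\iota_j+\epsilon^j)-\epsilon^j.\tag{23}$$
Consequently $\iota_{j+1}/\omega_{j+1}\ge\iota_j/\omega_j-\epsilon^j/\omega_{j+1}$. Choose $M$ with $\sum_{j\ge M}\epsilon^j/\omega_{j+1}<(1-\mu)/4$.

On $F_M$,
$$g^\mu_{-M}\ge(1-\mu)\,\omega_M-K^\circ_{-M+1}\cdots K^\circ_0(1-f).$$
The function $1-f$ has compact support. By translation along the orbit, the last term tends to zero uniformly on $F_M$ as $|z_0|\to\infty$. So we can choose $z_0$ with $\iota_M\ge(1-\mu)\omega_M/2$. Then $\iota_j\ge(1-\mu)\omega_j/4$ for all $j\ge M$.

It remains to reach $F_j$ from the Kalman posterior. We have $|z_j|\le b^j|z_0|$, $|e_{-j-1}|\le e^{o(j)}$ and $s_{-j}^2=o(j)$. The Cauchy density therefore gives
$$(\pi_{-j-1}K_{-j}^\circ)(F_j)\ge b^{-(n+1)j}e^{-o(j)}.$$
Integrating (23),
$$\pi_{-j-1}(g_{-j-1}^\mu)\ge b^{-(n+1)j}e^{-\chi j-o(j)}-\epsilon^j>0$$
for large $j$. Hence $\mu_0^*\ge\mu$, and we let $\mu\uparrow1$. ■

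The position–velocity system in [1, Sec. VII] is observable, with $n=2$ and $m=1$. There, with vacuous contamination, the upper mean of the velocity reaches the artificial bound placed on the state. Under the hypotheses of Theorem 4, no such bound is needed. At every contamination level, the lower and upper means stay within a distance of the true state that is bounded in probability, although the upper second moment is infinite.

## VII. NUMERICAL EXAMPLE

We now show that the hypotheses of Fact 1 do not make a coherent filter stable, even when the data come from a compatible model. Let $\mathcal X=\{1,2,3\}$ and $u=(\frac13,\frac13,\frac13)$. Row $i$ of the transition matrix may be any mixture $a_iu+(1-a_i)r_i$ with $a_i\in[0,1]$, where
$$r_1=(\tfrac14,0,\tfrac34),\qquad r_2=(0,\tfrac14,\tfrac34),\qquad r_3=(0,0,1).$$
The measurement reports whether the state is 3, and errs with probability $0.01$. The data are generated by the matrix whose rows all equal $u$.

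Every compatible row gives state 3 probability at least $1/3$, so all compatible chains forget their initial state at a common geometric rate. The imprecise chain is regular in the sense of [11], the likelihoods are positive, and the true Bayesian filter forgets its prior in one step.

Take $f=I_{\{2\}}-4I_{\{1\}}$. If $\rho'$ is the image of a nonnegative vector $\rho$ under any compatible matrix, then
$$\rho'(f)=\tfrac14(1-a_2)\rho_2-(1-a_1)\rho_1-\sum_ia_i\rho_i\ \le\ \tfrac14\rho(f).$$
States 1 and 2 have the same likelihood, so updating preserves the sign of $\rho(f)$. By (4), the uniform prior gives $\overline E^{\,u}_{0,t}[f]\le0$ for all $t$ and all records.

Now start from $p=(0.1,0.8,0.1)$ and always select the rows $r_i$. The odds of state 2 against state 1 remain equal to 8. Therefore
$$\overline E^{\,p}_{0,t}[f]\ge\frac4{9(1+o_t)},$$
where $o_t$ denotes the posterior odds of state 3. These satisfy $o_t=z_t(4o_{t-1}+3)$, with independent $z_t$ equal to $99$ with probability $1.01/3$ and to $1/99$ otherwise. We have
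$$\mathbb E\log(4z_t)=\log4-\tfrac{0.98}3\log99<-0.11.$$
So $o_t$ converges in law to a finite variable [23]. The difference between the two upper previsions does not tend to zero in probability, although both priors have full support.

The matrix that retains the prior fits the data exponentially worse than the true one. The generalized Bayes rule does not discount it, which is why a stability criterion must take the unlikely models into account.

## VIII. CONCLUSIONS

We have shown that the coherent filter converges and forgets dominated priors whenever its least likely model has a trivial remote past. For stationary data, this approach gave almost sure forgetting under lower mixing, and forgetting in probability for contaminated detectable linear systems. With spherically symmetric contamination, finite-variance noise and fewer outputs than states, reconstructibility is exactly the condition for the filter to remain informative at every contamination level.

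Three questions remain. First, our forward-in-time results assume stationary data, and we have not treated arbitrary time-varying contamination of the true noise. Second, singular priors, including the linear-vacuous prior of [1], are outside Theorems 2–4, and Remark 2 shows that they require a further assumption. Third, we give no rate for the approach to $\mu_t^*$, which would be needed to choose a truncation window in advance.
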